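\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Tight Bounds for One-Round Private Quantiles in the\\ Robust Shuffle, Secure Aggregation and Local Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ users holds a value in $\{1,\dots,U\}$, and a server wants to learn the median, or all prefix sums of the histogram, under differential privacy. The binary tree mechanism was recently shown to be optimal for prefix sums of dense data. When $n\ll U$, however, a trusted curator can do much better. We show that the standard one-round distributed models do not allow this improvement.

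Let $\eps\le1$, $\delta\le(\eps/\log U)^3$ and $\lambda=\min\{\log U,\log(1/\delta)\}$. Consider any one-round shuffle or secure aggregation protocol that remains $(\eps,\delta)$-DP when $k\ge(\eps^{-1}\log U)^3$ users drop out. We prove that its error is $\Omega(\eps^{-1}\sqrt{\lambda}\,\log U)$ for the median and $\Omega(\eps^{-1}\sqrt{\lambda\log\min\{k,U\}}\,\log U)$ for all prefix sums, regardless of communication and computation. For $k=\lfloor n/2\rfloor$, the binary tree mechanism decoded by binary search matches both bounds (in the shuffle model, for $\delta>0$).

In the non-interactive $\eps$-local model, with error $\alpha$ below a small constant, we show that the sample complexity is $\Theta(\log^2U/(\eps\alpha)^2)$ for the median and $\Theta(\log^2U\cdot\log\min\{1/\alpha,U\}/(\eps\alpha)^2)$ for the distribution function. All the lower bounds come from one construction, which couples two sparse datasets so that the server's views are identical.
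\end{abstract}

\section{Introduction}

How accurately can a server learn the distribution of salaries, latencies or event times in a population if nobody is trusted with the raw values? Suppose that each of $n$ users holds a value in $[U]=\{1,\dots,U\}$. The server may want the median. It may also want the number of users below every threshold, which amounts to knowing all quantiles. These counts are the prefix sums of the histogram, so the second task is the offline form of private continual counting, with $U$ time steps and $n$ events.

The classical solution under differential privacy (DP) is the binary tree mechanism~\cite{DNPR,CSS}, which releases a noisy count for every dyadic interval. Bairaktari, Dahl and Larsen~\cite{BDL} recently proved that its $\ell_\infty$ error is optimal, and Harrison and Leeman~\cite{HL} obtained the optimal dependence on $\delta$. The hard inputs in both papers are dense: the number of events is polynomial in $U$.

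Quantile problems are usually sparse, since even a 64-bit domain is far larger than any population. For sparse data the tree is \emph{not} optimal. Under pure DP, a trusted curator finds a median with rank error $O(\eps^{-1}\log U)$~\cite{MT} and all prefix sums with error $O(\eps^{-1}(\log U+\log^2n))$~\cite{DNRR}. Under approximate DP, the error depends on the domain only through $\log^*U$~\cite{BNSV,CLNSS}.

Without a curator, users randomize their own data, and their messages either reach the server directly or first pass through a shuffler~\cite{CSUZZ,EFMRTT} or a secure summation protocol~\cite{Bonawitz}. The standard one-round protocols in these models still use the tree~\cite{CKS,GGKPV}. We prove that this is unavoidable, and we determine the optimal error up to constant factors. Table~\ref{tab:bounds} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
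\toprule
\textbf{Setting} & \textbf{Median} & \textbf{All prefix sums} & \textbf{Source}\\
\midrule
Curator, pure DP & $O(\log U)$ & $O(\log U+\log^2n)$ & \cite{MT,DNRR}\\
Curator, approx.\ DP & \multicolumn{2}{c}{depends on $U$ only through $\log^*U$} & \cite{BNSV,CLNSS}\\
\midrule
Aggregation, $\delta\le1/U$ & $\Theta(\log^{3/2}U)$ & $\Theta(\sqrt{\log n}\,\log^{3/2}U)$ & Thms.~\ref{thm:main}, \ref{thm:upper}\\
Aggregation, $\delta>1/U$ & $\Theta(\sqrt{\log(1/\delta)}\,\log U)$ & $\Theta(\sqrt{\log(1/\delta)\log n}\,\log U)$ & Thms.~\ref{thm:main}, \ref{thm:upper}\\
\midrule
Local, non-interactive & $\Theta(\log^2U)$ & $\Theta(\log(1/\alpha)\log^2U)$ & Thm.~\ref{thm:local}\\
\bottomrule
\end{tabular}
\caption{The first four rows give the error multiplied by $\eps\le1$. The aggregation rows concern one-round protocols that stay private when half of the users drop out, with $2(\eps^{-1}\log U)^3+2\le n\le U$ and $\delta\le(\eps/\log U)^3$. They apply to secure summation and, for $\delta>0$, to shuffling. The last row gives the number of users multiplied by $(\eps\alpha)^2$, for error $\alpha$ between $1/U$ and a small constant.}
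\label{tab:bounds}
\end{table}

We now make the problem precise. Write $\log$ for $\log_2$. For $x\in[U]^n$, let $F_x(q)=|\{i:x_i\le q\}|$. A value $y$ \emph{has rank $r$ up to $t$} if $F_x(y)\ge r-t$ and $F_x(y-1)\le r+t$. When $r$ is half of the total count, we call $y$ a \emph{$t$-approximate median}. We use the same terms for any finite measure on $[U]$. A protocol has \emph{median error} $t$ if, on every input, it outputs a $t$-approximate median with probability at least $2/3$. It has \emph{$\ell_\infty$ error} $t$ if, on every input, it outputs $\widehat F$ with $\max_q|\widehat F(q)-F_x(q)|\le t$ with probability at least $2/3$. By Markov's inequality, our lower bounds also hold for the expected error.

\begin{definition}[Aggregation protocol]
\label{def:agg}
An aggregation protocol uses a commutative monoid $(G,+)$ and a public random seed $\omega$. User $i$ sends a random element $R_i(x_i)\in G$, and the aggregator may contribute a data-independent random element $Z\in G$. These elements are independent given $\omega$. For a set $A$ of users, let
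\[
V_A(x)=\Big(\omega,\ Z+\sum_{i\in A}R_i(x_i)\Big).
\]
The server computes its output from $V_{[n]}(x)$. The protocol is \emph{$(\eps,\delta)$-DP under $k$ dropouts} if
\[
\Pr[V_A(x)\in E]\le e^\eps\Pr[V_A(x')\in E]+\delta
\]
for every $A$ with $|A|\ge n-k$, every event $E$, and all $x,x'$ that differ in one user's value.
\end{definition}

Secure aggregation is the case where $G$ is a group of vectors. The multi-message shuffle model is the case where $G$ consists of finite multisets of messages under union. Privacy under dropouts is the usual notion of robustness in that model~\cite{BCJM,CU}. In both models it is necessary for privacy against a server that colludes with $k$ users, since that server can remove their messages. Accuracy is required only when everybody participates.

\begin{theorem}
\label{thm:main}
Let $U$ be sufficiently large, $0<\eps\le1$, $0\le\delta\le(\eps/\log U)^3$ and $(\eps^{-1}\log U)^3\le k\le n$. Put $\lambda=\min\{\log U,\log(1/\delta)\}$. Every aggregation protocol that is $(\eps,\delta)$-DP under $k$ dropouts has
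\[
\text{median error }\ \Omega\Big(\frac{\sqrt\lambda\,\log U}{\eps}\Big)
\qquad\text{and}\qquad
\ell_\infty\text{ error }\ \Omega\Big(\frac{\sqrt{\lambda\log\min\{k,U\}}\,\log U}{\eps}\Big).
\]
\end{theorem}

The users may run different randomizers, their messages may be arbitrarily long, and the server's computation is unrestricted. The matching protocols are the usual distributed versions of the tree. The server decodes by binary search, which avoids a union bound over the whole domain.

\begin{theorem}
\label{thm:upper}
Let $U,\eps,\delta,\lambda$ be as in Theorem~\ref{thm:main}, and let $n\ge2$. There is a protocol that sums integer vectors, has $Z=0$, is $(\eps,\delta)$-DP under $\lfloor n/2\rfloor$ dropouts, and has median error $O(\eps^{-1}\sqrt\lambda\,\log U)$ and $\ell_\infty$ error $O(\eps^{-1}\sqrt{\lambda\log\min\{n,U\}}\,\log U)$. If $\delta>0$, there is also a shuffle protocol with these guarantees.
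\end{theorem}

Thus, for $k\le n/2$, the median bound of Theorem~\ref{thm:main} is always tight, and the $\ell_\infty$ bound is tight whenever $k\ge n^{\Omega(1)}$.

Our last result concerns the non-interactive $\eps$-local model. Here the server sees a public seed and every message $R_i(x_i)$. For each seed, the laws of $R_i(a)$ and $R_i(b)$ must be within a factor $e^\eps$ for all values $a,b$. The users' values are drawn independently from an unknown distribution on $[U]$.

\begin{theorem}
\label{thm:local}
Let $U$ be sufficiently large, $0<\eps\le1$ and $0<\alpha\le\alpha_0$, where $\alpha_0>0$ is an absolute constant. In the non-interactive $\eps$-local model, with success probability $2/3$, the number of users necessary and sufficient is
\[
\Theta\Big(\frac{\log^2U}{\eps^2\alpha^2}\Big)
\qquad\text{and}\qquad
\Theta\Big(\frac{\log^2U\cdot\log\min\{1/\alpha,U\}}{\eps^2\alpha^2}\Big)
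\]
for finding an $\alpha$-approximate median and for estimating the distribution function within $\alpha$ at every point, respectively.
\end{theorem}

Aamand et al.~\cite{ABGIP} asked how to close the gap between $\log^2U$ and $\log^3U$ for the median in this model. Theorem~\ref{thm:local} closes it, along with the corresponding gap for the distribution function~\cite{ENU}.

\paragraph{The Price of Robustness.}
The dropout assumption in Theorem~\ref{thm:main} cannot be removed. Bitansky, Erabelli, Garg and Ishai~\cite{BEGI} showed that without robustness, one round of shuffling can emulate any curator up to a small statistical error. Theorem~\ref{thm:main} shows that this fails for the median as soon as polylogarithmically many users may drop out. For fixed $\eps$, tolerating $O(\log^3U)$ dropouts costs as much as tolerating $n/2$ of them. The restriction to one round is also needed, because two rounds of shuffling allow general secure computation with an honest majority~\cite{BHNS}.

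\paragraph{Oblivious Noise and Sparse Streams.}
Consider a curator who applies a linear map to the histogram, adds data-independent noise to make the result private, and then post-processes it arbitrarily. This is an aggregation protocol in which $Z$ carries all the noise, and it tolerates any number of dropouts. For dense inputs, mechanisms of this kind are essentially without loss of generality~\cite{BDL}. Together with that reduction, the case $k=n=U$ of Theorem~\ref{thm:main} recovers the pure-DP bound $\Omega(\log^2U)$ of~\cite{BDL,HL} for fixed $\eps$. For sparse inputs the conclusion is different. If $\eps$ is fixed and $(\eps^{-1}\log U)^3\le n\le U^{o(1)}$, no choice of linear map, noise and post-processing matches the data-dependent mechanism of~\cite{DNRR}.

\paragraph{Overview.}
We construct two random datasets for which the server's views are identical, although some prefix sum differs substantially. The second dataset is obtained from the first through many small moves. Each move is absorbed by resampling the noise in a way that preserves its distribution, so the same noise can absorb the next move. Section~\ref{sec:overview} explains how to arrange the moves so that their effects add up. Section~\ref{sec:formal} proves Theorem~\ref{thm:main}, and Section~\ref{sec:local} proves the lower bounds of Theorem~\ref{thm:local}. The appendices contain a reduction for the median and all upper bounds.

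\section{Related Work}

\paragraph{Private Continual Counting.}
The closest works are~\cite{BDL} and~\cite{HL}, and we use ideas from both. From~\cite{BDL} we take the principle that a maximum grows along a tree by the amount of randomness left after the finer scales are fixed. Lemma~\ref{lem:acc} adapts their accumulation argument. Both papers separate the children that are probed from the children that contain the changed input, and both amplify a change through group privacy. Our gadget is related to the zero-sum edge weights of~\cite{HL}, which also give a martingale along a random path. The new ingredients are the resampling coupling and the use of two opposite orders of scales within it.

\paragraph{The Sparse Case.}
Dwork, Naor, Reingold and Rothblum~\cite{DNRR} first partition the domain privately and then build a tree over the parts. The approximate-DP algorithms of~\cite{BNSV,CLNSS} reduce the domain recursively. Because these algorithms exist, Theorem~\ref{thm:main} cannot be deduced from a lower bound for general curators when $n\ll U$.

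\paragraph{Shuffling and Secure Aggregation.}
Ghazi et al.~\cite{GGKPV} gave multi-message shuffle protocols for range counting with polylogarithmic error. Lower bounds for robust protocols with unlimited communication were developed through pan-privacy by Balcer et al.~\cite{BCJM} and by Cheu and Ullman~\cite{CU}, for problems such as distinct elements, selection and parity learning. We know of no published lower bound in these models that matches the tree on sparse data.

\paragraph{The Local Model.}
Cormode, Kulkarni and Srivastava~\cite{CKS} analyzed the tree under local privacy. Edmonds, Nikolov and Ullman~\cite{ENU} used factorization norms to prove that threshold queries require $\Omega(\log^2U)$ users without interaction. For the median, Aamand et al.~\cite{ABGIP} derived a lower bound of $\Omega(\log^2U/(\eps^2\alpha^2\log^4(1/\alpha)))$ in a restricted range of parameters, and gave an upper bound of $O(\log^3U/(\eps\alpha)^2)$. They also showed that sequential interaction reduces the answer to $\Theta(\log U/(\eps\alpha)^2)$. Liu, Chang and Hu~\cite{LCH} determined the optimal integrated squared error of the distribution function over smooth density classes.

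\section{Proof Overview and Main Ideas}
\label{sec:overview}

The proof in~\cite{BDL} starts by making the error of the mechanism independent of its input. That step runs the mechanism on dense inputs, where we have no accuracy guarantee. In our setting only the server's \emph{view} is additive. The server may decode it nonlinearly, and it needs to succeed only on sparse inputs. We therefore work directly with views.

\paragraph{Reusing the Noise.}
Fix the values of all but $k$ users, and let $W$ be the sum of their messages and $Z$. By robustness, $W$ alone protects any of the remaining users. Let a few of those users choose randomly between two configurations, and let $g$ be the sum of their messages. Now draw $(W',g')$ from the conditional distribution of $(W,g)$ given $W+g$. The sum does not change. If the configurations are hard to distinguish, the configuration often does change. Moreover, $W'$ has exactly the distribution of $W$ and is independent of $g'$. We can therefore repeat the step with other users and $W'$, as often as we like, without accumulating any statistical error.

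\paragraph{Accumulation Along a Path.}
View the domain as the leaves of a 5-ary tree of height $h=\Theta(\log U)$. A \emph{gadget} at a node places its users either evenly below children $0$ and $4$, or all below child $2$. Switching the gadget changes the prefix sums below children $1$ and $3$ by opposite amounts, and it changes nothing outside the node.

Place gadgets along a random path of length $L$, at the nodes where the path enters child $1$ or $3$. Which switches succeed depends on the protocol, so one might fear that their effects cancel. To prevent this, we resample from the top of the path downwards. The outcome at a node is then independent of whether the path continues to child $1$ or child $3$. The total effect at the end of the path is a martingale, and its size is about $\sqrt L$.

\paragraph{Accumulation Across Paths.}
For the $\ell_\infty$ error we let the path fork $\ell$ times, with segments of length $L\approx h/\ell$ between forks. This creates $2^\ell$ queries, and we can afford $\ell\approx\log\min\{k,U\}$. The effects at different queries need not be independent, so we cannot treat their maximum as that of independent random walks. Instead we process the \emph{segments} from the bottom upwards. When the second segment below a fork is processed, everything it competes with has already been determined. As in~\cite{BDL}, the expected maximum then grows by the randomness that remains in this segment.

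The earlier steps depend on where the segment lies. However, they affect it only through the current noise, whose distribution is always the same. Two independent runs of the segment therefore still differ by about $\sqrt L$. The $\ell$ stages contribute $\ell\sqrt L\approx\sqrt{h\ell}$ in total.

\paragraph{The Size of a Gadget.}
Let a group of $D\approx\lambda/\eps$ users hold the same random leaf. By group privacy, the server learns $O(\lambda)$ bits about that leaf, which is $O(\lambda/h)$ bits about a typical digit. Moving one group between siblings thus has statistical distance $O(\sqrt{\lambda/h})$, and a gadget can contain $m\approx\sqrt{h/\lambda}$ groups. The resulting error is $Dm\sqrt{h\ell}\approx h\sqrt{\lambda\ell}/\eps$.

\paragraph{The Local Case.}
If every user sends a Poisson number of reports, the server sees a Poisson process whose intensity is linear in the data distribution. This view is again additive. Its explicit form lets us switch all gadgets of a segment at once, in the same direction. The hard distribution then needs less probability mass, which allows $\alpha$ to be as large as a constant.

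\section{Formal Lower Bound Proof for Aggregation Protocols}
\label{sec:formal}

We measure information in nats. All spaces are standard Borel, so conditional distributions exist; the reader may think of them as countable.

\paragraph{Tree Structure.}
Let $h$ be the largest integer with $5^h(8h+1)\le U$. Then $h=\Theta(\log U)$ and $h\le\log U$. Let $\T$ be the complete 5-ary tree of height $h$. Its nodes are strings over $\{0,\dots,4\}$, and $uc$ denotes child $c$ of $u$. Order the pairs $(q,j)$, where $q$ is a leaf and $0\le j\le8h$, lexicographically, and identify them with an initial interval of $[U]$. A leaf $q$ stands for the value $(q,0)$. The values with $j>0$ are used only for the median.

Both of our lower bounds use the following abstraction.

\begin{definition}[Scheme]
A \emph{scheme with $s$ slots} consists of a commutative monoid, a random seed $\omega$, and random elements $W$ and $Y_i(u)$, for $i\in[s]$ and $u\in\T$, that are independent given $\omega$. An \emph{input} $x$ puts a node $x_i$ in each slot. Its \emph{view} is $(\omega,\,W+\sum_iY_i(x_i))$.

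A leaf $q$ is \emph{clean} for $x$ if, for every $i$, the leaves below $x_i$ are either all at most $q$ or all greater than $q$. In that case $F_x(q)$ is the number of slots of the first kind. The scheme has \emph{error $t$ on $K$ queries} if for every set $Q$ of at most $K$ leaves there is a randomized decoder with the following property: whenever all of $Q$ is clean for $x$, the decoder estimates all $F_x(q)$, $q\in Q$, within $t$ from the view of $x$, with probability at least $2/3$.
\end{definition}

Running $C$ independent copies of a scheme, with independent seeds, gives a scheme over the product monoid. If the original scheme has error $t$ on $2^{\ell-1}$ queries, then the repeated scheme estimates any $2^\ell$ clean queries within $t$ with failure probability at most $2e^{-C/18}$. To see this, split the queries into two halves, take coordinatewise medians, and apply Hoeffding's inequality.

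\paragraph{The Hard Inputs.}
Fix integers $m\ge1$ and $1\le\ell\le h/2$, and a scheme with $s=2^{\ell+2}hm$ slots. Let $L=\lfloor h/\ell\rfloor-1$. Since $\lfloor z\rfloor-1\ge z/3$ for $z\ge2$, we have
\[
\ell(L+1)\le h\qquad\text{and}\qquad\ell L\ge h/3.
\]
We grow a random \emph{skeleton} in $\ell$ stages. The root is the \emph{fork} of stage $1$. At a fork of stage $a$, choose a uniformly random ordered pair of distinct children. Each of them starts a \emph{segment} of stage $a$. A segment starting at $u_1$ is defined by independent uniform digits $d_1,\dots,d_L$ and visits the nodes $u_{j+1}=u_jd_j$. Its end $u_{L+1}$ is a fork of stage $a+1$ if $a<\ell$, and a \emph{terminal} otherwise. Let $Q$ contain the first leaf below each of the $2^\ell$ terminals.

We name segments by the sequence of first-or-second choices leading to them. For a fixed segment of stage $a$, the node $u_j$ is uniform at depth $(a-1)(L+1)+j$, and $d_j$ is independent of $u_j$. These depths are distinct for distinct pairs $(a,j)$, and they are less than $h$.

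Give every position $j\in[L]$ of every segment its own list of $2m$ slots, using a uniformly random injection that is independent of the skeleton. There are enough slots because there are fewer than $2^{\ell+1}$ segments. Define
\[
\eta_j=\begin{cases}+1&\text{if }d_j=1,\\-1&\text{if }d_j=3,\\0&\text{otherwise.}\end{cases}
\]
If $\eta_j\ne0$, the slots of position $j$ form a \emph{gadget} at $u_j$, with a state $\beta_j\in\{\pm1\}$. In state $+1$, the first $m$ slots hold $u_j0$ and the other $m$ hold $u_j4$. In state $-1$, all $2m$ slots hold $u_j2$. Every slot that is not in a gadget holds the first leaf of $\T$.

No query lies below a node held by a gadget, so all of $Q$ is clean. A gadget contributes $m+\eta_jm(\beta_j-1)/2$ to $F_x(q)$ when $q\in Q$ is below its segment. Any other $q\in Q$ is outside the subtree of $u_j$, and there the contribution does not depend on $\beta_j$. Hence two inputs $x,x'$ with states $\beta,\beta'$ satisfy, for every $q\in Q$,
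\begin{equation}
\label{eq:diff}
F_x(q)-F_{x'}(q)=m\sum_{e\text{ above }q}S_e,
\qquad\text{where}\quad
S_e=\sum_{\text{gadgets }j\text{ of }e}\eta_j\,\frac{\beta_j-\beta_j'}2
\end{equation}
and $e$ ranges over segments. Put $M=\max_{q\in Q}\sum_{e\text{ above }q}S_e$.

\paragraph{Resampling.}
The \emph{frame} $\Phi$ consists of the skeleton, the assignment of slots and the seed, all drawn independently. Condition on $\Phi$, and divide the gadgets of each segment into \emph{blocks}. A block has a uniform sign $\theta$, and the state of each of its gadgets is $\theta$ times a sign determined by $\Phi$. In this section each gadget is its own block, with $\beta_j=\theta$. Section~\ref{sec:local} uses larger blocks.

For a block, let $g$ be the sum of the elements $Y_i(x_i)$ over its slots. Its \emph{advantage} $\tau$ is the total variation distance between the laws of $W+g$ given $\theta=1$ and given $\theta=-1$. This is a function of $\Phi$.

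Start with a sample $w$ of $W$. Process the segments in order of decreasing stage, and in a fixed order of their names within a stage. Within a segment, process the blocks from the top downwards. A block is processed as follows.
\begin{enumerate}
\item Draw a fresh pair $(\theta,g)$ for the block, and let $y=w+g$.
\item Draw $(w',\theta',g')$ from the conditional law of $(W,\theta,g)$ given $W+g=y$, where $W$ is independent of $(\theta,g)$.
\item Replace $w$ by $w'$.
\end{enumerate}
The signs $\theta$ define an input $x$, and the signs $\theta'$ define an input $x'$.

\begin{lemma}
\label{lem:resample}
Number the blocks $1,\dots,B$ in processing order, and let $w_b$ be the value of $w$ after $b$ blocks. Conditioned on $\Phi$, the following hold.
\begin{enumerate}
\item[(i)] For each $b$, the variables $w_b,(\theta_1',g_1'),\dots,(\theta_b',g_b')$ are independent, with the same laws as $W,(\theta_1,g_1),\dots,(\theta_b,g_b)$.
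\item[(ii)] $w_0+\sum_bg_b=w_B+\sum_bg_b'$ almost surely.
\item[(iii)] $\Pr[\theta_b\ne\theta_b']\ge(1-\tau_b)/2$ for each $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) by induction. By the hypothesis for $b-1$, the triple $(w_{b-1},\theta_b,g_b)$ has the product law used in step 2, and it is independent of the earlier primed pairs. Resampling a random variable conditionally on a function of it preserves its law. So $(w_b,\theta_b',g_b')$ has the same product law. It is computed from $(w_{b-1},\theta_b,g_b)$ and fresh randomness, so it is also independent of the earlier primed pairs.

For (ii), apply the identities $w_{b-1}+g_b=w_b+g_b'$ one after another, using commutativity and associativity.

For (iii), note that $\theta_b$ and $\theta_b'$ are independent and identically distributed given $y$. If $\bar\theta(y)$ is their conditional mean, then $\E|\bar\theta|=\tau_b$. Thus $\Pr[\theta_b\ne\theta_b']=\E[1-\bar\theta^2]/2\ge(1-\tau_b)/2$.
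\end{proof}

Add the same independent messages for the unused slots to both sides of (ii), and include the seed. This gives a single view $V$. By (i), the triples $(Q,x,V)$ and $(Q,x',V)$ have the same law. In the first triple, $V$ is by construction the view of $x$. Suppose that the scheme estimates any $2^\ell$ clean queries within $t$ with failure probability at most $\zeta$. Run the decoder for $Q$ once on $V$. Except with probability $2\zeta$, its output is accurate for both $x$ and $x'$. By~\eqref{eq:diff},
\begin{equation}
\label{eq:confuse}
\Pr\big[m|M|>2t\big]\le2\zeta.
\end{equation}
It remains to show that $M$ is large.

\paragraph{Noise Accumulation.}
For a segment $e$, consider a second run of its steps, with the same frame and the same starting value of $w$, but with independent randomness. Mark the variables of this run with a tilde. By Lemma~\ref{lem:resample}(i), the quantity
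\[
\sigma_a=\E|S_e-\widetilde S_e|
\]
depends only on the stage $a$ of $e$. It plays the role of the residual noise in~\cite{BDL}.

\begin{lemma}
\label{lem:acc}
$\E M\ge\frac14\sum_{a=1}^\ell\sigma_a$.
\end{lemma}

\begin{proof}
For a fork $v$, let $M_v$ be the largest sum of the $S_e$ along a route from $v$ to a terminal. For a terminal, let $M_v=0$. Suppose that $v$ has stage $a$ and that its segments $e_1,e_2$ are processed in this order and end at $v_1,v_2$. Then
\[
M_v=\max\{S_{e_1}+M_{v_1},\ S_{e_2}+M_{v_2}\}.
\]
All states $\beta_j$ and $\beta_j'$ are uniform signs given $\Phi$, so $\E S_{e_1}=\E S_{e_2}=0$. The maximum of two numbers is their average plus half their distance. Therefore
\[
\E M_v=\frac{\E M_{v_1}+\E M_{v_2}}2+\frac12\,\E|S_{e_2}-P|,
\qquad P=S_{e_1}+M_{v_1}-M_{v_2}.
\]
The variable $P$ is determined before $e_2$ is processed. Given everything up to that moment, $S_{e_2}$ and $\widetilde S_{e_2}$ have the same law. The triangle inequality gives $\sigma_a\le2\,\E|S_{e_2}-P|$. Each stage thus adds at least $\sigma_a/4$, and the lemma follows by induction.
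\end{proof}

To bound $\sigma_a$, write $\Delta=(\theta-\theta')/2$ for a block. If $\theta\ne\theta'$ and $\widetilde\theta=-\theta$, then $\Delta=\theta$ and $\widetilde\Delta\in\{0,-\theta\}$. The sign $\widetilde\theta$ is independent of the first run, so Lemma~\ref{lem:resample}(iii) gives
\begin{equation}
\label{eq:rerun}
\Pr\big[|\Delta-\widetilde\Delta|\ge1\ \big|\ \Phi\big]\ge\frac{1-\tau}4.
\end{equation}
Everything so far holds for any division into blocks.

\paragraph{Residual Noise of a Segment.}
From now until the end of this section, every gadget is its own block. Let $\tau(d)$ be the expected advantage of a gadget at a uniformly random node of depth $d$, with uniformly random slots and a random seed.

\begin{lemma}
\label{lem:walk}
There is an absolute constant $c_0>0$ such that if $\sum_{d=0}^{h-1}\tau(d)\le h/6$, then $\Pr[|M|\ge c_0\sqrt{h\ell}]\ge c_0$.
\end{lemma}

\begin{proof}
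Fix a segment $e$ of stage $a$, and let
\[
X_a=S_e-\widetilde S_e=\sum_{j=1}^L\eta_j(\Delta_j-\widetilde\Delta_j),
\]
where $\Delta_j=\widetilde\Delta_j=0$ if there is no gadget at position $j$. We claim that the summands are martingale differences.

By Lemma~\ref{lem:resample}(i), the conditional law of the starting value $w$ given $\Phi$ depends only on the seed. Hence the digits $d_1,\dots,d_L$ remain independent and uniform after conditioning on $w$, the seed, the assignment of slots and $u_1$. We can therefore generate both runs while revealing one digit at a time. The step at position $j$ uses only the current value of $w$, the seed, the slots, the node $u_j$, and whether $d_j\in\{1,3\}$. Given the past of both runs, the law of $(\Delta_j,\widetilde\Delta_j)$ is thus the same for $d_j=1$ as for $d_j=3$. The $j$th summand is conditionally symmetric, which proves the claim.

A gadget is present with probability $2/5$, independently of $u_j$, the slots and the seed. Orthogonality and~\eqref{eq:rerun} give
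\[
\E X_a^2\ge\frac1{10}\sum_{j=1}^L\Big(1-\tau\big((a-1)(L+1)+j\big)\Big).
\]
Since $h/6\le\ell L/2$, averaging over the stages yields $\frac1\ell\sum_a\E X_a^2\ge L/20$.

The summands of $X_a$ are at most $2$ in absolute value, so integrating Azuma's inequality gives $\E X_a^4\le256L^2$. By H\"older's inequality, $\sigma_a=\E|X_a|\ge(\E X_a^2)^{3/2}/(16L)$. Lemma~\ref{lem:acc} and the convexity of $z^{3/2}$ now imply
\[
\E M\ge\frac\ell4\cdot\frac{(L/20)^{3/2}}{16L}=\Omega(\ell\sqrt L)=\Omega(\sqrt{h\ell}).
\]

Finally, we bound the second moment. We have
\[
2|M|\le\max_{q\in Q}\Big|\sum\eta_j\beta_j\Big|+\max_{q\in Q}\Big|\sum\eta_j\beta_j'\Big|,
\]
where the sums range over the gadgets above $q$. Given $\Phi$, the states $\beta_j$ are independent uniform signs. By Lemma~\ref{lem:resample}(i), so are the states $\beta_j'$. Each term on the right is therefore a maximum of $2^\ell$ sums of at most $h$ independent signs. Hoeffding's inequality and a union bound give $\E M^2=O(h\ell)$. The Paley--Zygmund inequality, applied to $|M|$, completes the proof.
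\end{proof}

\paragraph{From Information to Error.}
Say that a scheme has \emph{leakage at most $\kappa$} if two conditions hold for every slot $i$. First, given the seed, the law of $Y_i(u)$ is the average of the laws of $Y_i(p)$ over the leaves $p$ below $u$. Second, for a uniformly random leaf $p$,
\[
I\big(p;\ \omega,\,W+Y_i(p)\big)\le\kappa.
\]

\begin{lemma}
\label{lem:leak}
There is an absolute constant $c_1>0$ with the following property. Let $m\ge1$ and $1\le\ell\le h/2$. If a scheme with $2^{\ell+2}hm$ slots has leakage at most $\kappa\le c_1h/m^2$ and error $t$ on $2^{\ell-1}$ queries, then $t\ge c_1m\sqrt{h\ell}$.
\end{lemma}

\begin{proof}
Let $P_u^i$ be the law of $W+Y_i(u)$ given the seed. For a uniform node $u$ of depth $d$, put
\[
\kappa_{i,d}=\E_{\omega,u}\Big[\frac15\sum_{c=0}^4\KL(P^i_{uc}\,\|\,P^i_u)\Big].
\]
This is the information about digit $d+1$ of $p$, given the seed and the earlier digits. By the chain rule, $\sum_d\kappa_{i,d}\le\kappa$. For $c\in\{0,4\}$, the triangle inequality and Pinsker's inequality give
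\[
\TV(P^i_{uc},P^i_{u2})^2\le\KL(P^i_{uc}\|P^i_u)+\KL(P^i_{u2}\|P^i_u).
\]
Hence $\E\,\TV(P^i_{uc},P^i_{u2})\le\sqrt{5\kappa_{i,d}}$.

Now switch the state of a gadget one slot at a time. The messages of the other slots are independent summands, and adding them cannot increase total variation distance. Each of the $2m$ slots is uniform in $[s]$. Writing $\bar\kappa_d$ for the average of $\kappa_{i,d}$ over $i$, we get $\tau(d)\le2m\sqrt{5\bar\kappa_d}$. By Cauchy--Schwarz,
\[
\sum_d\tau(d)\le2m\sqrt{5h\kappa}\le2h\sqrt{5c_1}.
\]

Choose a constant $C$ with $4e^{-C/18}<c_0$, and repeat the scheme $C$ times. Total variation distance is subadditive over products, so the expected advantages grow by a factor of at most $C$. If $c_1\le1/(720C^2)$, then Lemma~\ref{lem:walk} applies to the repeated scheme. Comparing it with~\eqref{eq:confuse} for $\zeta=2e^{-C/18}$ gives $2t\ge c_0m\sqrt{h\ell}$. It suffices to require also that $c_1\le c_0/2$.
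\end{proof}

\paragraph{From Privacy to Information.}
The next bound is a standard consequence of approximate DP.

\begin{lemma}
\label{lem:info}
Let $p$ be a uniform leaf, and let $V$ have law $P_p$ given $p$. Suppose that for some distribution $P_*$, we have $P_p(E)\le e^{\eps'}P_*(E)+1/h$ for all leaves $p$ and events $E$. Then $I(p;V)\le\eps'+3$.
\end{lemma}

\begin{proof}
The positive part of $P_p-e^{\eps'}P_*$ has mass at most $1/h$. We can therefore couple $V$ with a bit $b$ such that $\Pr[b=1\mid p]\le1/h\le1/2$, and such that the law of $V$ given $p$ and $b=0$ is at most $2e^{\eps'}P_*$. Each of these conditional laws has divergence at most $\eps'+\ln2$ from $P_*$, so $I(p;V\mid b=0)\le\eps'+\ln2$. Also $I(p;V\mid b=1)\le h\ln5$. Thus
\[
I(p;V)\le\ln2+I(p;V\mid b)\le\eps'+2\ln2+\ln5\le\eps'+3.\qedhere
\]
\end{proof}

For the median we use the following reduction, which is proved in Appendix~\ref{app:ramp}.

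\begin{lemma}
\label{lem:ramp}
Let $\pi$ be a measure of known mass $N$ on the leaves, and let $q$ be a leaf. Add a \emph{ramp}, consisting of mass $N/(8h)$ at each of $(q,1),\dots,(q,8h)$. Also add masses at the values $1$ and $U$ that differ by at most $\xi$. From a $t$-approximate median of the resulting measure, one can compute $\pi([1,q])$ within $t+\xi+N/(8h)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda_0=\min\{h,\ln(1/\delta)\}=\Theta(\lambda)$. Since $\delta\le\log^{-3}U$, we may assume that $\lambda_0$ exceeds any fixed constant. Put
\[
\gamma=\min\{c_1/2,\,1/8\},\qquad D=\lfloor\gamma\lambda_0/\eps\rfloor,\qquad m=\lfloor\sqrt{h/\lambda_0}\rfloor.
\]
Then $Dm=\Omega(\sqrt{h\lambda}/\eps)$ and $Dm\le h/(8\eps)$. Take $\ell=1$ for the median and $\ell=\lfloor\min\{\frac13\log k,\,h/2\}\rfloor$ for the $\ell_\infty$ error. With $s=2^{\ell+2}hm$,
\[
2sD\le2^\ell h^2/\eps\le k^{1/3}k^{2/3}=k.
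\]

We turn a protocol with error $t$ into a scheme. Choose $s$ disjoint groups of $D$ users, one for each slot, and set aside another $sD$ users as a reserve. Give the remaining users the values $1$ and $U$, in numbers that differ by at most one. Let $W$ be the sum of $Z$ and the messages of these remaining users. To sample $Y_i(u)$, draw a uniform leaf below $u$, give it to all users of group $i$, and add their messages.

The pair $(\omega,W+Y_i(p))$ is the output $V_A$ for a set $A$ of at least $n-k$ users. Changing $p$ changes $D$ of their values. By group privacy, its laws for any two leaves satisfy the DP inequality with parameters $D\eps$ and
\[
De^{D\eps}\delta\le\frac h\eps\,\delta^{2/3}\le\frac{h\eps}{\log^2U}\le\frac1h.
\]
Lemma~\ref{lem:info} bounds the leakage by $\gamma\lambda_0+3\le c_1\lambda_0\le c_1h/m^2$.

A decoder knows the seed. It can therefore give any values to the reserve users, add their messages to the view, and run the server's algorithm. If $q$ is clean, exactly $DF_x(q)$ users in the groups hold a value at most $q$, whichever leaves were drawn.

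For the $\ell_\infty$ error, the decoder gives the reserve users the value $1$, subtracts the known counts and divides by $D$. The scheme then has error $t/D$ on any number of queries. Lemma~\ref{lem:leak} gives
\[
t\ge c_1Dm\sqrt{h\ell}=\Omega\big(h\sqrt{\lambda\ell}/\eps\big),
\]
and $\ell=\Theta(\log\min\{k,U\})$.

For the median we have $s=8hm$. Given a query $q$, the decoder uses the reserve to build the ramp of Lemma~\ref{lem:ramp}, with $Dm$ users at each position. The scheme then has error $(t+1)/D+m$ on one query. Lemma~\ref{lem:leak} gives $t+1\ge Dm(c_1\sqrt h-1)$, so $t=\Omega(h\sqrt\lambda/\eps)$.
\end{proof}

\section{Formal Lower Bound Extension to Local Differential Privacy}
\label{sec:local}

We now prove the lower bounds of Theorem~\ref{thm:local}. The skeleton, the gadgets and Lemmas~\ref{lem:resample} and~\ref{lem:acc} are unchanged. Fix a protocol with $n$ users and error $\alpha$. Take $\ell=1$ for the median and $\ell=\lfloor\frac12\min\{\log(1/\alpha),h\}\rfloor$ for the distribution function. Put
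\[
m=1,\qquad s=2^{\ell+2}h,\qquad\mu=4000\,\alpha/h.
\]
If $\alpha_0$ is small enough, then $\ell\ge1$ and $2s\mu\le1/2$.

\paragraph{A Poisson Scheme.}
Condition on the seed. For a finite measure $\pi$ on $[U]$, define a measure $\nu_\pi$ on pairs (user, message): its restriction to user $i$ is the sum over $a\in[U]$ of $\pi(a)$ times the law of $R_i(a)$. Let $\pi_0$ be uniform on $\{1,U\}$, and write $\nu_*=\nu_{\pi_0}$. For a node $u$, let $\pi_u$ be uniform on the leaves below $u$, and write $\nu_u=\nu_{\pi_u}$.

Suppose that $\pi$ is a probability distribution and that we are given a Poisson process with intensity $\nu_\pi$. Each user then has a Poisson number of messages with mean $1$. Keep a uniformly random one of them. If user $i$ has none, run $R_i$ on a fresh sample from $\pi_0$. This exactly simulates the protocol on independent samples from
\[
(1-1/e)\,\pi+\pi_0/e.
\]

Define a scheme over finite multisets by letting $W$ and $Y_i(u)$ be Poisson processes with intensities $\nu_*/2$ and $\mu\nu_u$. The view of $x$ is a Poisson process for the measure $\pi_0/2+\mu\sum_i\pi_{x_i}$. By adding an independent Poisson process, a decoder can complete this measure to a probability distribution. For the distribution function, it adds $(1/2-s\mu)\pi_0$. For the median and a query $q$, it adds $(1/2-2s\mu)\pi_0$ and the ramp of Lemma~\ref{lem:ramp}, which has mass $\mu$ at each position. It then runs the simulation. Since $1-1/e>1/2$, in both cases the scheme has error
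\begin{equation}
\label{eq:localerr}
t=\frac{2\alpha}\mu+1=\frac h{2000}+1<\frac h{960}
\end{equation}
on $2^{\ell-1}$ queries.

\paragraph{One Block per Segment.}
Let all gadgets of a segment form one block, with states $\beta_j=\theta\eta_j$. If the segment $e$ has $n_e$ gadgets, then $S_e=n_e\Delta$ by~\eqref{eq:diff}. Let $\tau_a$ be the advantage of the block of a fixed segment of stage $a$.

\begin{lemma}
\label{lem:poisson}
$\sum_{a=1}^\ell\E\,\tau_a^2\le48\mu^2\eps^2n$.
\end{lemma}

\begin{proof}
Fix the seed, and let $\|\cdot\|$ be the norm of $L^2(\nu_*)$. Put $f_u=d\nu_u/d\nu_*-1$. Local privacy gives $|f_u|\le e^\eps-1\le2\eps$. Since $\nu_*$ has mass $n$, we get $\|f_u\|^2\le4\eps^2n$. Each $f_u$ is the average of its five children, so these functions form a martingale along a uniformly random path. By orthogonality of its increments,
\begin{equation}
\label{eq:energy}
\sum_{d=0}^{h-1}\ \E_{u\text{ of depth }d}\Big[\frac15\sum_{c=0}^4\|f_{uc}-f_u\|^2\Big]\le4\eps^2n.
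\end{equation}
Let $\phi_u=f_{u0}+f_{u4}-2f_{u2}$. By Cauchy--Schwarz, $\|\phi_u\|^2\le6\sum_c\|f_{uc}-f_u\|^2$.

Given the frame and $\theta=\pm1$, the sum $W+g$ is a Poisson process. Its intensity has a density $\Lambda_\pm\ge1/2$ with respect to $\nu_*$, and $\Lambda_+-\Lambda_-=\mu\sum_j\eta_j\phi_{u_j}$. The divergence between the two processes is
\[
\int\Big(\Lambda_+\ln\frac{\Lambda_+}{\Lambda_-}-\Lambda_++\Lambda_-\Big)d\nu_*
\le\int\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_-}\,d\nu_*
\le2\|\Lambda_+-\Lambda_-\|^2.
\]
Pinsker's inequality gives $\tau_a^2\le\mu^2\|\sum_j\eta_j\phi_{u_j}\|^2$. Given $u_j$, the variable $\eta_j$ has mean $0$ and variance $2/5$. Hence
\[
\E\,\tau_a^2\le\frac25\,\mu^2\sum_{j=1}^L\E\|\phi_{u_j}\|^2.
\]
Different stages use different depths. Summing over $a$ and applying~\eqref{eq:energy} gives the bound $\frac25\mu^2\cdot30\cdot4\eps^2n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:local}]
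Repeat the scheme $C$ times, where $C$ is a constant with $2e^{-C/18}\le1/1000$. Let $\tau_a'$ be the advantages in the repeated scheme. By subadditivity, Cauchy--Schwarz and Lemma~\ref{lem:poisson},
\begin{equation}
\label{eq:localadv}
\sum_a\E\,\tau_a'\le C\sqrt{48\ell\mu^2\eps^2n}.
\end{equation}
Suppose that the right side is at most $\ell/5$. We have $\E n_e=2L/5$ and $n_e\le L$, so~\eqref{eq:rerun} gives
\[
\sigma_a\ge\frac14\,\E\big[n_e(1-\tau_a')\big]\ge\frac L4\Big(\frac25-\E\,\tau_a'\Big).
\]
Thus $\sum_a\sigma_a\ge\ell L/20\ge h/60$, and Lemma~\ref{lem:acc} gives $\E M\ge h/240$. Since $M\le h$ always, $\Pr[M\ge h/480]\ge1/480$. On the other hand, \eqref{eq:confuse} and~\eqref{eq:localerr} bound this probability by $1/500$, a contradiction.

The right side of~\eqref{eq:localadv} therefore exceeds $\ell/5$, which means that
\[
n=\Omega\Big(\frac\ell{\mu^2\eps^2}\Big)=\Omega\Big(\frac{h^2\ell}{\eps^2\alpha^2}\Big).
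\]
The two choices of $\ell$ give the two lower bounds.
\end{proof}

\appendix

\section{Reduction from Prefix Sums to the Median}
\label{app:ramp}

\begin{proof}[Proof of Lemma~\ref{lem:ramp}]
Let $J=8h$, let $y$ be the given approximate median, and let $\pi'$ be $\pi$ together with the ramp. Then $\pi'$ has mass $2N$. Removing the masses added at $1$ and $U$ gives
\[
\pi'([1,y])\ge N-t-\xi\qquad\text{and}\qquad\pi'([1,y-1])\le N+t+\xi.
\]
Here the first inequality is trivial when $y=U$, and the second is trivial when $y=1$.

Let $r=\pi([1,q])$, and let $j$ be the number of ramp positions that are at most $y$. If $j<J$, then $\pi'([1,y])\le r+jN/J$, so $r+jN/J\ge N-t-\xi$. This also holds for $j=J$, since $r\ge0$. If $j>0$, then $\pi'([1,y-1])\ge r+(j-1)N/J$, so $r+jN/J\le N+t+\xi+N/J$. This also holds for $j=0$, since $r\le N$. Hence $N-jN/J$ is the required estimate.
\end{proof}

\section{Matching Upper Bounds}
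\label{app:upper}

Let $H=\lceil\log U\rceil$, and consider the complete binary tree with leaves $[2^H]$. The noise distributions below are standard. We first analyze the decoder.

\begin{lemma}
\label{lem:search}
Let $\pi$ be a measure of mass $N$ on $[U]$. Suppose that the mass below each non-root node $v$ is known up to an additive error $z_v$. Assume that errors on different levels are independent, and that $\E e^{\vartheta z_v}\le e^{\sigma^2\vartheta^2}$ for $|\vartheta|\le1/\sigma$. Given $K$ ranks in $(0,N]$, one can find, with probability at least $2/3$, values that have all these ranks up to
\[
t=O\big(\sigma\sqrt{H\min\{\log(2K),H\}}\big).
\]
\end{lemma}

\begin{proof}
Let $F$ denote the prefix sums of $\pi$. For an internal node $u$, let $\operatorname{mid}(u)$ be the last leaf of its left child. Estimate $F(\operatorname{mid}(u))$ by adding the estimates of the left child of $u$ and of the left siblings along the path to $u$. To search for rank $r$, start at the root, and go left exactly when the estimate at the current node is at least $r$.

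Put $b=\min\{\log(2K),H\}$ and $t=C\sigma\sqrt{Hb}$ for a large constant $C$. Call a leaf \emph{good} if the estimates at all of its proper ancestors have error at most $t$. For a fixed leaf, each of these errors is a partial sum of one sequence of at most $H$ independent errors, plus the error of one left child. Doob's maximal inequality with $\vartheta=\pm\sqrt{b/H}/\sigma$ shows that some partial sum exceeds $t/2$ in absolute value with probability at most $2e^{b-Cb/2}$. Taking $\vartheta=\pm1/\sigma$ shows that some single error does so with probability at most $2He^{1-C\sqrt{Hb}/2}$. Since $\sqrt{Hb}\ge(\sqrt H+b)/2$, a fixed leaf is good with probability at least $1-2^{-b}/3$ when $C$ is large.

For a rank $r$, let $q^-$ be the first leaf with $F(q^-)\ge r-t$. Let $q^+$ be the first leaf with $F(q^+)>r+t$, if there is one. Over all $K$ ranks, this defines at most $2^b$ leaves. With probability at least $2/3$, all of them are good.

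In that event, let $y$ be the result of the search for $r$. If $y<q^-$, then their lowest common ancestor $u$ has $F(\operatorname{mid}(u))<r-t$, so the search would have gone right at $u$. If $y>q^+$, then their lowest common ancestor $u$ has $F(\operatorname{mid}(u))>r+t$, so the search would have gone left. Hence $y$ has rank $r$ up to $t$. If $y>U$, replacing it by $U$ preserves this property.
\end{proof}

Suppose that $y_j$ has rank $jN/K$ up to $t$ for each $j\in[K]$. Then
\begin{equation}
\label{eq:cdf}
\widehat F(q)=\frac NK\cdot\max\big(\{0\}\cup\{j:y_j\le q\}\big)
\quad\text{satisfies}\quad
\max_q|\widehat F(q)-F(q)|\le t+\frac NK.
\end{equation}
Indeed, $y_j\le q$ implies $F(q)\ge jN/K-t$, and $y_{j+1}>q$ implies $F(q)\le(j+1)N/K+t$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each user sends the indicator vector of the non-root nodes on the path to its value, with an independent noise share added to every coordinate. Changing one value increases at most $H$ coordinates by one and decreases at most $H$ coordinates by one. We choose the shares so that any $n/2$ or more of them add up to a base noise plus independent extra noise. It then suffices to prove privacy for the base noise.

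Suppose first that $\delta\le1/U$. Let each share be the difference of two independent negative binomial variables with shape $2/n$ and ratio $e^{-\eps/(2H)}$, as in~\cite{BBGN}. The base noise is discrete Laplace with scale $2H/\eps$, which gives $\eps$-DP. The total noise is a sum of two such variables, so Lemma~\ref{lem:search} applies with $\sigma=O(H/\eps)$.

If $\delta>1/U$, let each share be Poisson with mean $2\Lambda/n$, where $\Lambda=CH\ln(1/\delta)/\eps^2$. The base noise $N_v$ is Poisson with mean $\Lambda$. Put $a_v=(N_v-\Lambda)/\Lambda$. If the true counts exceed those of a neighboring input on the set $A_+$ and fall below them on $A_-$, the privacy loss is
\[
\sum_{v\in A_+}\ln\frac{N_v+1}\Lambda-\sum_{v\in A_-}\ln\frac{N_v}\Lambda
\ \le\ \sum_{v\in A_+}a_v-\sum_{v\in A_-}a_v+\frac H\Lambda+\sum_{v\in A_-}a_v^2,
\]
provided that all these $|a_v|$ are at most $1/2$. We have $\delta\le1/H$. By Bernstein's inequality, with probability at least $1-\delta/2$, all these $|a_v|$ are $O(\sqrt{\ln(1/\delta)/\Lambda})$ and the linear terms sum to $O(\sqrt{H\ln(1/\delta)/\Lambda})$. For large $C$ the loss is then at most $\eps$, so the protocol is $(\eps,\delta/2)$-DP. After the server subtracts the mean $2\Lambda$, Lemma~\ref{lem:search} applies with $\sigma=O(\sqrt\Lambda)$.

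In both cases $\sigma=O(\sqrt{H\lambda}/\eps)$. The error bounds follow from Lemma~\ref{lem:search} with $K=1$, and from Lemma~\ref{lem:search} and~\eqref{eq:cdf} with $K=n$.

To use a shuffler when $\delta>0$, we add canceling messages as in~\cite{GKMP}, without optimizing communication. Write coordinate $v$ of user $i$'s vector as $z^+_{i,v}-z^-_{i,v}$, the difference of its positive and negative parts. The user draws $f_{i,v}$ uniformly from $[B]$. It sends $z^+_{i,v}+f_{i,v}$ copies of the message $(v,+)$ and $z^-_{i,v}+f_{i,v}$ copies of $(v,-)$. For any nonempty set of users, the shuffled output is equivalent to their vector sum together with the counts $\sum_i(z^-_{i,v}+f_{i,v})$. Replacing these counts by $\sum_if_{i,v}$ changes the joint law by at most $\E[\sum_{i,v}z^-_{i,v}]/B$ in total variation. For large $B$ this is at most $\delta/8$ on every input. The shuffled protocol is therefore private with parameters $\eps$ and $\delta/2+(1+e^\eps)\delta/8\le\delta$.
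\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:local}]
As in~\cite{CKS}, assign $\lfloor n/H\rfloor$ users to each non-root level. Each user forms the indicator vector of its ancestor on that level and flips each bit independently with probability $1/(1+e^{\eps/2})$~\cite{EPK}. This is $\eps$-locally private. After debiasing, the estimate of a node's probability is an average of $\lfloor n/H\rfloor$ independent unbiased variables with range $O(1/\eps)$. Different levels use different users and are independent. By Hoeffding's lemma, Lemma~\ref{lem:search} applies with $N=1$ and $\sigma=O(\sqrt{H/n}/\eps)$. It gives
\[
t=O\Big(\frac H\eps\sqrt{\frac{\min\{\log(2K),H\}}n}\Big).
\]
Take $K=1$ for the median. For the distribution function, take $K=\lceil2/\alpha\rceil$ and use~\eqref{eq:cdf}. The stated numbers of users make $t\le\alpha/2$.
\end{proof}

\end{document}
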